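# Sharp Coherence and Restricted Isometry Thresholds for Adaptively Iterative Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptively iterative thresholding (AIT) algorithms seek a $k^*$-sparse solution of an underdetermined system $y=Ax$ by alternating a gradient step with a thresholding step that keeps $k\ge k^*$ components. Zeng, Lin and Xu proved their convergence when the coherence of $A$ satisfies $\mu<1/((3+c)k)$, where $c\in[0,1]$ measures the shrinkage of the thresholding function. We replace this condition by $\mu<1/L$, with an explicit $L\le k+2k^*$ determined by the whole thresholding function. The new threshold is exact for every admissible function and every $k>k^*$. It is also exact for $k=k^*$, except possibly when $L$ is already within one of the uniqueness limit $2k^*-1$. For $k=k^*$, the best known coefficient $3$ of $k^*$ drops to $8/3$, $5/2$ and $2+1/a$ for the half, $2/3$ and SCAD algorithms. For fixed $L\mu$, the time needed to find the support no longer grows with $k^*$. We also determine the exact restricted isometry threshold for all the usual thresholding functions. In particular, every AIT algorithm converges if $k\ge 2k^*-1$ and $\delta_{2k+k^*}<(\sqrt5-1)/2$.

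## 1. Introduction

A basic task in compressed sensing [1], [2] is to recover a sparse vector from the equations
$$y=Ax,\tag{1.1}$$
where $A\in\mathbf R^{M\times N}$ and $M<N$. Minimizing the number of nonzero components directly is intractable in general. In practice one uses greedy methods, such as orthogonal matching pursuit (OMP) [3] and CoSaMP [4], or relaxations. The latter include basis pursuit (BP) [5], the $l_q$ penalties [6], [7], the smoothly clipped absolute deviation (SCAD) [8] and the minimax concave penalty (MCP) [9].

Each of these penalties has a thresholding function, and hence an iterative algorithm with very cheap steps. Choosing a regularization parameter can be avoided by resetting the threshold at every step so that $k$ components survive. This leads to the adaptively iterative thresholding (AIT) algorithms [10], [11], [6].

Zeng, Lin and Xu [12] analyzed these algorithms as a class. Let $k^*\le k$ be the true sparsity, $\mu$ the coherence of $A$, and $c\in[0,1]$ the boundedness parameter of the thresholding function. Their main theorem assumes $\mu<1/((3+c)k)$. It states that the support is found within a number of steps that grows linearly in $k^*$, after which the error decays at the rate $(1+c)k\mu$. For $k=k^*$, Wang et al. [13] weakened the condition to $\mu<1/(2k^*)$ for soft thresholding and to $\mu<1/(3k^*)$ for the other usual functions. They also gave restricted isometry conditions, of order $1/\sqrt{k^*}$ for all but the hard algorithm. These results are sufficient conditions only. They do not tell where a given algorithm starts to fail, or what the true effect of overestimating $k^*$ is.

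In this paper we answer both questions. We prove convergence below an explicit coherence threshold and construct periodic orbits just above it. We then obtain the corresponding result for restricted isometry constants. Each extra component kept costs at most about one unit of $1/\mu$, rather than $3+c$. Under restricted isometry, overestimation removes the factor $1/\sqrt{k^*}$.

Section 2 describes the algorithms, Section 3 states the results, and Section 4 proves them. Section 5 compares them with earlier work, and Section 6 concludes.

## 2. Adaptively Iterative Thresholding Algorithms

### 2.1. Notion and Notation

We write $|z|_{[j]}$ for the $j$-th largest magnitude of the components of $z$. For an index set $S$, the vector $\mathbf 1_S$ is its indicator, $z_S$ is the restriction of $z$, and $A_S$ is the column submatrix. The identity matrix is $\mathrm{Id}$, and $\oplus$ is the block diagonal sum.

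Throughout, $y=Ax^*$, where $x^*$ has support $I^*$ and $1\le k^*=|I^*|\le k<N$. The dynamic range of $x^*$ is $Dr=\|x^*\|_\infty/\min_{i\in I^*}|x_i^*|$.

### 2.2. AIT Algorithms

As in [12], a defining function $f_\tau(u)$, given for $|u|\ge\tau\ge0$, has three properties.

1. **Odevity.** $f_\tau(-u)=-f_\tau(u)$.
2. **Monotonicity.** $f_\tau$ is nondecreasing on $[\tau,\infty)$.
3. **Boundedness.** For some $c\in[0,1]$, $\;u-c\tau\le f_\tau(u)\le u$ whenever $u\ge\tau$.

We always take the smallest such $c$. The AIT algorithm with specified sparsity level $k$ computes
$$z^{(t+1)}=x^{(t)}+A^T(y-Ax^{(t)}),\qquad \tau^{(t+1)}=|z^{(t+1)}|_{[k+1]},\tag{2.1}$$
$$x_i^{(t+1)}=\begin{cases}f_{\tau^{(t+1)}}(z_i^{(t+1)}),&i\in I^{(t+1)},\\0,&\text{otherwise},\end{cases}\tag{2.2}$$
where $I^{(t+1)}$ indexes $k$ components of $z^{(t+1)}$ of largest magnitude. Ties are broken arbitrarily, as in [13].

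In [12], $x^{(0)}=0$ and components of magnitude exactly $\tau^{(t+1)}$ are always discarded. The two conventions differ only when $|z|_{[k]}=|z|_{[k+1]}$. Our coherence results and all our counterexamples hold under both. Theorem 3(i) uses the convention above.

The usual examples are scale invariant, meaning that $f_\tau(u)=\tau f_1(u/\tau)$ for $\tau>0$. It is enough to give $f_1$ on $[1,\infty)$.

**Example 1 (hard).** $f_1(u)=u$.

**Example 2 (half and $2/3$ [6], [7]).** Let $q\in\{1/2,2/3\}$ and $c=q/(2-q)$. Then $f_1(u)$ is the root $v\ge1-c$ of
$$u=v+c(1-c)^{1-q}v^{q-1}.\tag{2.3}$$
This is the stationarity equation of the scalar $l_q$ problem, scaled to have threshold one.

**Example 3 (soft).** $f_1(u)=u-1$.

**Example 4 (SCAD, $a>2$).** $f_1(u)$ equals $u-1$ on $[1,2]$, $\frac{(a-1)u-a}{a-2}$ on $[2,a]$, and $u$ on $[a,\infty)$.

**Example 5 (MCP, $a>1$).** $f_1(u)=\min\{u,\ a(u-1)/(a-1)\}$.

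## 3. Convergence Analysis of AIT Algorithms

In statements about coherence, the columns $A_i$ have unit norm and $\mu=\max_{i\ne j}|\langle A_i,A_j\rangle|$.

For $0<\tau<u$ we have $f_\tau(u)>0$, so the equation
$$\frac{k^*(u+\tau)}{\lambda+1}+\frac{kf_\tau(u)}{\lambda}=u\tag{3.1}$$
has a unique positive root $\lambda(\tau,u)$. Define
$$L=L(k^*,k)=\sup_{0<\tau<u}\lambda(\tau,u),\qquad K=\sup_{0<\tau<u}\frac{k^*(u+\tau)+kf_\tau(u)}{u}.$$
It follows from (3.1) that
$$K-1\le L\le K\le k+2k^*.\tag{3.2}$$
At $\lambda=L$, the left side of (3.1) is at most $u$. Letting $\tau\to0$ gives
$$\frac{k^*}{L+1}+\frac kL\le1,\qquad\text{and hence}\qquad L>k+k^*-1.\tag{3.3}$$
When $0<L\mu<1$, we also put
$$\rho=\min\{L,\ k+ck^*\}\,\mu,\qquad C=e^{4/(1-L\mu)},\qquad \varepsilon_t=\min\{2(L\mu)^t,\ C\rho^t\},$$
$$T=\min\left\{\frac{\ln(4Dr)}{\ln(1/(L\mu))},\ \frac{\ln(2C\,Dr)}{\ln(1/\rho)}\right\}.$$

**Theorem 1.** *Suppose that $k\ge k^*$ and $0<\mu<1/L$. Then, for every $x^{(0)}$ and every $t\ge0$,*
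$$\|x^{(t)}-x^*\|_1\le\varepsilon_t\|x^{(0)}-x^*\|_1.\tag{3.4}$$
*If $x^{(0)}=0$, then also*
$$\|x^{(t)}-x^*\|_\infty\le2\varepsilon_t\|x^*\|_\infty,\tag{3.5}$$
*and $I^*\subset\operatorname{supp}x^{(t)}$ for all $t>T$, with equality when $k=k^*$.*

Since $L\le3k$, the hypothesis of [12, Theorem 1] implies ours. The rate satisfies $\rho\le(1+c)k\mu$, and $T$ has no term proportional to $k^*$. For instance, take $k=k^*=9$, $\mu=1/40$ and $Dr=10$. The bounds reported in [12] for the hard, soft and half algorithms are 20, 42 and 25 iterations. Theorem 1, with the bounds $L\le27,18,24$ obtained below, gives 10, 5 and 8.

The next theorem shows that the constant $L$ cannot be lowered.

**Theorem 2.** *Fix any defining function and $k\ge k^*\ge1$. Suppose that $L>2k^*$, which by (3.3) always holds if $k>k^*$. For every $\mu_0>1/L$, each of the following occurs for some matrix with $M<N$, unit columns and coherence less than $\mu_0$.*

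*(i) For some $k^*$-sparse $x^*$ and some $k$-sparse $x^{(0)}$, the iterates have period two and their supports never meet $I^*$.*

*(ii) For some solution with $k^*+1$ nonzero components, the algorithm with level $k+1$ and $x^{(0)}=0$ misses $k^*$ of these components at every iteration.*

Thus $1/L$ is the exact threshold for global convergence. For the start $x^{(0)}=0$, the threshold lies between $1/L(k^*,k)$ and $1/L(k^*-1,k-1)$ whenever Theorem 2 applies to the smaller pair. By (3.2) and the definition of $K$, these denominators differ by at most $4$.

A simpler condition uses the distance of $f$ from soft thresholding,
$$d=\sup_{0<\tau<u}\frac{f_\tau(u)-(u-\tau)}{u}\in[0,1].$$
Its values are listed in Table 1.

**Corollary 1.** *We have $L\le k+(1+d)k^*$. Hence the conclusions of Theorem 1 hold if*
$$0<\mu<\frac1{k+(1+d)k^*}.$$
*For $k=k^*$ this reads $\mu<1/((2+d)k^*)$. For each defining function, no coefficient smaller than $2+d$ guarantees recovery for all $k^*$, even when $x^{(0)}=0$.*

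For hard, soft, SCAD and MCP thresholding, $L$ is exactly the positive root of
$$\frac{(1+d)k^*}{L+1}+\frac kL=1.\tag{3.6}$$

**Remark 1.** Theorem 2 omits the case $k=k^*$, $L\le2k^*$. This case forces $dk^*\le1$ and includes soft thresholding with $k=k^*$. There we only locate the threshold between $1/L\ge1/(2k^*)$ and $1/(2k^*-1)$. The upper bound applies to every algorithm. Indeed, the $2k^*$ unit vertices of a regular simplex have coherence $1/(2k^*-1)$ and sum to zero, so two $k^*$-sparse vectors give the same data.

By the Welch bound [14], coherence conditions require $M$ to be at least of order $k^2$ when $N\ge2M$. To go further, we drop the normalization and use the restricted isometry constants $\delta_s=\max_{|S|\le s}\|A_S^TA_S-\mathrm{Id}\|_2$. Define
$$R=\max\left\{\frac{1+(k^*-1)c^2}{k-k^*+1},\ \frac{k^*}{k}\right\},\qquad \psi(\delta)=\inf_{0<\tau\le u}\frac{u^2-\delta^2f_\tau(u)^2}{\tau^2}.$$
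On $(0,1)$ we have $1-\delta^2\le\psi(\delta)\le1$. As a function of $\delta^2$, $\psi$ is concave and nonincreasing, and so it is continuous. Therefore
$$R\,\frac{\delta^2}{1-\delta^2}=\psi(\delta)\tag{3.7}$$
has a unique root $\delta^*\in(0,1)$. The bounds on $\psi$ give
$$(R+2)^{-1/2}<\delta^*\le(R+1)^{-1/2}.\tag{3.8}$$

**Theorem 3.** *(i) If $\delta_{2k+k^*}<\delta^*$ and $x^{(0)}$ has at most $k$ nonzero components, then*
$$\|x^{(t)}-x^*\|_2\le(\delta_{2k+k^*}/\delta^*)^t\,\|x^{(0)}-x^*\|_2.$$

*(ii) Suppose that $f$ is scale invariant and $f_1$ is continuous on $[1,\infty)$, as in Examples 1–5. Let $\delta\in(\delta^*,1)$. There are a matrix with $M<N$ and $\delta_{2k+k^*}<\delta$, and a $k^*$-sparse $x^*$, for which the algorithm has a fixed point other than $x^*$. With the same $\delta$, recovery from $x^{(0)}=0$ can fail at the levels $(k^*+1,k+1)$ while $\delta_{2k+k^*+3}<\delta$. If $k>k^*$ and $(k^*-1)c^2>1$, both matrices can be chosen with unit columns.*

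**Corollary 2.** *Every AIT algorithm started at zero converges linearly to $x^*$ if $k\ge2k^*-1$ and $\delta_{2k+k^*}<(\sqrt5-1)/2$. For soft thresholding and any $k\ge k^*$, the exact threshold is*
$$\delta^*=\sqrt{1-\frac{k^*}{k+1}}.$$

A matrix with independent $\mathcal N(0,1/M)$ entries satisfies the first condition with high probability once $M$ exceeds a constant times $k\ln(eN/k)$ [14, Chapter 9]. With $k=2k^*$, the whole class therefore recovers all $k^*$-sparse vectors from $O(k^*\ln(eN/k^*))$ equations.

**Table 1.** Parameters of the usual thresholding functions.

| | hard | half | $2/3$ | soft | SCAD, MCP |
|---|---|---|---|---|---|
| $c$ | $0$ | $1/3$ | $1/2$ | $1$ | $1$ |
| $d$ | $1$ | $2/3$ | $1/2$ | $0$ | $1/a$ |
| $\psi(\delta)$ | $1-\delta^2$ | $1-\frac49\delta^2$ | $1-\frac14\delta^2$ | $1$ | $\min\{1,a^2(1-\delta^2)\}$ |

## 4. Proofs of the Main Results

Let $e^{(t)}=x^{(t)}-x^*$. By (2.1),
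$$z^{(t+1)}-x^*=(\mathrm{Id}-A^TA)e^{(t)}.\tag{4.1}$$

### 4.1. Proof of Theorem 1

Put $W_t=\mu\|e^{(t)}\|_1$. We begin with componentwise estimates. The way the threshold is bounded comes from [12, Lemma 1].

**Lemma 1.** *Let $\tau=\tau^{(t+1)}$. Then $\tau\le W_t$, and the following hold.*

*(i) For $i\in I^*$, $\;|e_i^{(t+1)}|\le W_t-\mu|e_i^{(t)}|+\tau$. If also $i\in I^{(t+1)}$, the last term may be replaced by $c\tau$.*

*(ii) For $i\in I^{(t+1)}\setminus I^*$, $\;|e_i^{(t+1)}|\le f_\tau(W_t)\le W_t$.*

*All other components vanish. In particular, $\|e^{(t+1)}\|_\infty\le2W_t$.*

**Proof.** Write $z=z^{(t+1)}$. The matrix in (4.1) has zero diagonal, so $|z_i-x_i^*|\le W_t-\mu|e_i^{(t)}|$ for all $i$. At least $k+1>k^*$ indices satisfy $|z_i|\ge\tau$. One of them lies outside $I^*$, which gives $\tau\le W_t$.

Thresholding moves a kept component by at most $c\tau$ and a discarded one by at most $\tau$. This proves (i). In case (ii), $\tau\le|z_i|\le W_t$, and monotonicity applies. ∎

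The term $-\mu|e_i^{(t)}|$ in (i) can be exploited by giving the true support a smaller weight.

**Lemma 2.** *Let $\alpha=L/(L+1)$ and $V_t=\alpha\|e^{(t)}_{I^*}\|_1+\|e^{(t)}_{(I^*)^c}\|_1$. Then $V_{t+1}\le L\mu V_t$. Consequently,*
$$W_{t}\le2(L\mu)^{t-r}W_r\qquad(0\le r\le t).\tag{4.2}$$

**Proof.** By the definition of $L$,
$$\alpha k^*(u+\tau)+kf_\tau(u)\le Lu\qquad(0\le\tau<u),$$
where the case $\tau=0$ is (3.3). Let $P=\|e^{(t)}_{I^*}\|_1$, $Q=\|e^{(t)}_{(I^*)^c}\|_1$ and $\tau=\tau^{(t+1)}$. For any $u>W_t$, Lemma 1 gives
$$V_{t+1}\le\alpha\big[k^*(u+\tau)-\mu P\big]+kf_\tau(u)\le Lu-\alpha\mu P.$$
Let $u$ decrease to $W_t=\mu(P+Q)$. Since $L-\alpha=L\alpha$, we obtain $V_{t+1}\le L\mu(\alpha P+Q)$.

Finally, $L>1$ implies $V_t\le\|e^{(t)}\|_1\le2V_t$, and (4.2) follows. ∎

Next we show that the missed components have a bounded total effect on the rate.

**Lemma 3.** *If $0<L\mu<1$ and $\hat\rho=(k+ck^*)\mu$, then $W_t\le C\hat\rho^{\,t}W_0$.*

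**Proof.** By (4.2), we may assume that $W_r>0$ for all $r<t$. Let $D_r=\sum_{i\in I^*\setminus I^{(r+1)}}|x_i^*|$. Lemma 1 gives $\|e^{(r+1)}\|_1\le(k+ck^*)W_r+D_r$. Hence
$$W_{r+1}\le\hat\rho\,W_r\exp\!\Big(\frac{D_r}{k^*W_r}\Big).\tag{4.3}$$

Fix $i\in I^*$ and let $\mathcal T_i=\{0\le r<t:\ i\notin I^{(r+1)}\}$. If this set is nonempty, let $r'$ be its largest element. For $r\in\mathcal T_i$, Lemma 1 and (4.2) yield
$$|x_i^*|=|e_i^{(r'+1)}|\le2W_{r'}\le4(L\mu)^{r'-r}W_r.$$
Thus $\sum_{r\in\mathcal T_i}|x_i^*|/W_r\le4/(1-L\mu)$. Averaging over $i\in I^*$ gives
$$\sum_{r<t}\frac{D_r}{k^*W_r}\le\frac4{1-L\mu}.$$
Multiplying (4.3) over $r<t$ completes the proof. ∎

**Proof of Theorem 1.** Lemmas 2 and 3, together with $C\ge2$, give (3.4).

Now let $x^{(0)}=0$. The bound (3.5) is trivial for $t=0$. Since $k^*\mu\le\rho\le L\mu$, for $t\ge1$ we have
$$\|e^{(t)}\|_\infty\le2W_{t-1}\le2k^*\mu\,\varepsilon_{t-1}\|x^*\|_\infty\le2\varepsilon_t\|x^*\|_\infty.$$
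If $t>T$, then $2\varepsilon_tDr<1$. So $\|e^{(t)}\|_\infty<\min_{i\in I^*}|x_i^*|$, and $x^{(t)}$ is nonzero on all of $I^*$. When $k=k^*$, it has no other nonzero component. ∎

**Remark 2.** If $y=Ax^*+\epsilon$, Lemma 1 holds with $W_t+\|A^T\epsilon\|_\infty$ in place of $W_t$. The proof of Lemma 2 then gives $V_{t+1}\le L\mu V_t+L\|A^T\epsilon\|_\infty$. Hence, for $\mu<1/L$,
$$\|e^{(t)}\|_1\le2(L\mu)^t\|e^{(0)}\|_1+\frac{2L\|A^T\epsilon\|_\infty}{1-L\mu}.$$

### 4.2. Proof of Theorem 2

By (4.1), the iteration depends on $A$ only through $G=A^TA$. It suffices to construct examples with a positive definite $G$ and positive thresholds. Indeed, let $H$ be a Hadamard matrix of large order $p$, and take
$$A=G^{1/2}\oplus[\,\mathrm{Id},\ p^{-1/2}H\,].\tag{4.4}$$
Then $M<N$. The second block has unit columns, coherence $p^{-1/2}$ and $\delta_s\le(s-1)p^{-1/2}$. If $x^*$ and $x^{(0)}$ are padded with zeros, the new components stay zero and the iteration is unchanged.

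**Lemma 4.** *Under the assumptions of Theorem 2, there are a positive definite $G$ with unit diagonal and $\max_{i\ne j}|G_{ij}|<\mu_0$, and a $k^*$-sparse $x^*$, for which the iteration has an orbit of period two supported outside $I^*$. Along this orbit, $|z|_{[k]}>|z|_{[k+1]}=\tau$ for a constant $\tau>0$.*

**Proof.** *Step 1: parameters.* We first check that $(L-k^*+1)(L-1)>2kk^*$. If $k=k^*$, the product exceeds $(k^*+1)(2k^*-1)\ge2(k^*)^2$. If $k>k^*$, then (3.3) gives, with $\alpha=L/(L+1)$,
$$L-k^*+1\ge k/\alpha,\qquad L-1\ge\alpha k^*+k-1>2\alpha k^*.$$
We can therefore fix $0<\tau<u$ such that $\lambda=\lambda(\tau,u)$ satisfies
$$\lambda>1/\mu_0,\qquad\lambda>2k^*,\qquad(\lambda-k^*+1)(\lambda-1)>2kk^*.\tag{4.5}$$
Put
$$\mu=\frac1\lambda,\quad\theta=\frac\tau u,\quad g=\frac{f_\tau(u)}u,\quad\sigma=\frac{k^*}{\lambda+1},\quad\kappa=k\mu.$$
Then $1-\theta\le g\le1$ and $\sigma<1/2$, and (3.1) becomes
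$$\sigma(1+\theta)+\kappa g=1.\tag{4.6}$$
Finally, set
$$\beta=\min\Big\{(k-1)\mu,\ \frac{\sigma(1+\theta)+\theta}{g}\Big\}.$$

Take disjoint index sets $I^*,J_1,J_2$ of sizes $k^*,k,k$. Let $G$ have unit diagonal. For distinct $i,j$ in the same $J_l$, let $G_{ij}=\beta/(k-1)\in[0,\mu]$; there are no such pairs if $k=1$. Let all other entries be $-\mu$.

*Step 2: the orbit.* Let $h=(1+\theta)/(1+\mu)$, so that $k^*\mu h=\sigma(1+\theta)$. Take $x^*=-hu\mathbf 1_{I^*}$ and $x=gu\mathbf 1_{J_1}$. By (4.1) and (4.6), the gradient step from $x$ gives
$$z=u\,(-\theta\mathbf 1_{I^*}+\zeta\mathbf 1_{J_1}+\mathbf 1_{J_2}),\qquad\zeta=\sigma(1+\theta)-\beta g.$$

We claim that $|\zeta|\le\theta$. The definition of $\beta$ gives $\zeta\ge-\theta$, with equality if $\beta<(k-1)\mu$. It remains to prove $\zeta\le\theta$ when $\beta=(k-1)\mu$.

If $k>k^*$, then $\beta\ge\sigma$, so $\zeta\le\sigma(1+\theta-g)\le2\sigma\theta\le\theta$.

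If $k=k^*$, then (4.6) and $1/\sigma>2+1/k^*$ give
$$\zeta=1-(2k^*-1)\mu g,\qquad1+\theta\ge(2+1/k^*)(1-k^*\mu g).$$
Hence $\theta-\zeta\ge1/k^*-2\mu g\ge0$, and the claim holds.

It follows that $|z|_{[k]}=u$ and $|z|_{[k+1]}=\tau$. The next iterate is therefore $gu\mathbf 1_{J_2}$. By symmetry, the one after it is $x$.

*Step 3: positive definiteness.* A vector with zero sum supported on one of the three sets is an eigenvector of $G$, with eigenvalue $1+\mu$ or $1-\beta/(k-1)$. The vector $\mathbf 1_{J_1}-\mathbf 1_{J_2}$ has eigenvalue $1+\beta+\kappa$. All these eigenvalues are positive.

The remaining invariant plane is spanned by $\mathbf 1_{I^*}$ and $\mathbf 1_{J_1\cup J_2}$. In the corresponding orthonormal basis, $G$ acts as
$$\begin{pmatrix}1-(k^*-1)\mu&-\mu\sqrt{2kk^*}\\-\mu\sqrt{2kk^*}&1+\beta-\kappa\end{pmatrix}.$$
Its first entry is positive. If $\beta=(k-1)\mu$, its determinant is positive by (4.5). Otherwise $\beta g=\sigma(1+\theta)+\theta$, and (4.6) together with $g+\theta\ge1$ gives
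$$1-(k^*-1)\mu=(1+\mu)(1-\sigma)\ge(1+\mu)\kappa g,$$
$$g(1+\beta-\kappa)\ge2\sigma(1+\theta)>2\sigma.$$
The product of the diagonal entries then exceeds $2(1+\mu)\sigma\kappa=2kk^*\mu^2$. So the determinant is again positive. ∎

The next lemma steers the zero start into a prescribed orbit. It needs neither stability of the orbit nor continuity of $f$.

**Lemma 5.** *Let $G\in\mathbf R^{n\times n}$ be positive definite and $x^*\ne0$. Let $(z^{(t)},x^{(t)})$ be a periodic orbit at level $k$, with $|z^{(t)}|_{[k]}>|z^{(t)}|_{[k+1]}=\tau>0$. There are positive definite matrices $\tilde G$, arbitrarily close to $G\oplus\mathrm{Id}_{k+1}$ and with the same diagonal, and vectors $\tilde x^*=(x^*,0,\dots,0,X)$ with $X\ne0$, that have the following property. At level $k+1$ and from the zero start, the first $n$ components of the iterate are $0$ at time $1$ and $x^{(t)}$ at each time $t\ge2$. All thresholds are positive.*

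**Proof.** Let $\tau_1=\|Gx^*\|_\infty>0$. For large $U$, put
$$b=f_{\tau_1}(U)\in[U-\tau_1,U],\qquad v=\frac{Gx^*-z^{(2)}}{kb},\qquad X=U(U-v^Tx^*).$$
Thus $v=O(1/U)$ and $X=U^2+O(1)$. With $\mathbf 1\in\mathbf R^k$ the vector of ones, define
$$\tilde G=\begin{pmatrix}G&v\mathbf 1^T&0\\\mathbf 1v^T&\mathrm{Id}_k&U^{-1}\mathbf 1\\0&U^{-1}\mathbf 1^T&1\end{pmatrix}.$$
This tends to $G\oplus\mathrm{Id}_{k+1}$ as $U\to\infty$, so it is positive definite for large $U$. The gradient step sends a vector $(x,\eta\mathbf 1,\xi)$ to
$$\Big(x+G(x^*-x)-k\eta v,\ \ \big[v^T(x^*-x)+(X-\xi)/U\big]\mathbf 1,\ \ X-k\eta/U\Big).$$

From zero we obtain $(Gx^*,U\mathbf 1,X)$. For large $U$ the threshold is $\tau_1$, and the first iterate is $(0,b\mathbf 1,\xi)$ with $|X-\xi|\le\tau_1$.

The second gradient step gives $(z^{(2)},O(1/U),X-kb/U)$. The last component is the largest, and the middle block is below $\tau$. So the threshold is $\tau$, and the second iterate is $(x^{(2)},0,\xi)$ with $|X-\xi|\le k+\tau$.

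From any $(x^{(t)},0,\xi)$ with $|X-\xi|\le k+\tau$, the gradient step gives $(z^{(t+1)},O(1/U),X)$. The next iterate is then $(x^{(t+1)},0,\xi')$ with $|X-\xi'|\le\tau$. By periodicity, the implied constants do not depend on $t$. A single large $U$ therefore works for all $t$. ∎

**Proof of Theorem 2.** Lemma 4 and (4.4) give (i). For (ii), apply Lemma 5 to the same orbit. Take $\tilde G$ close enough to $G\oplus\mathrm{Id}_{k+1}$ that its off-diagonal entries remain below $\mu_0$ in magnitude, and use (4.4) again. ∎

### 4.3. Proof of Theorem 3

**Lemma 6.** *Let $x$ be obtained from any $z\in\mathbf R^N$ by the thresholding step (2.2), with kept set $I$. There is a set $\Gamma\supset I\cup I^*$ with $|\Gamma|\le k+k^*$ such that*
$$\delta^*\|x-x^*\|_2\le\|(z-x^*)_\Gamma\|_2.$$

**Proof.** Write $\delta=\delta^*$, $\omega=\delta^2/(1-\delta^2)$, $\tau=|z|_{[k+1]}$ and
$$\Delta_i=\delta^2(x_i-x_i^*)^2-(z_i-x_i^*)^2.$$
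By (3.7), $\psi(\delta)=R\omega$. Maximizing a quadratic in $r$ shows that $\delta^2(r+b)^2-r^2\le\omega b^2$ for all real $r,b$. On $I^*$ we apply this with $r=z_i-x_i^*$ and $b=x_i-z_i$. On $I\setminus I^*$ we use the definition of $\psi$. This gives
$$\Delta_i\le\begin{cases}\omega c^2\tau^2,&i\in I^*\cap I,\\\omega\tau^2,&i\in I^*\setminus I,\\-R\omega\tau^2,&i\in I\setminus I^*.\end{cases}$$

Let $m=|I^*\setminus I|$, so that $|I\setminus I^*|=k-k^*+m$. If $m\ge1$, take $\Gamma=I\cup I^*$. Then
$$\sum_{i\in\Gamma}\Delta_i\le\omega\tau^2\big[m+(k^*-m)c^2-R(k-k^*+m)\big].$$
The bracket is affine in $m$. By the definition of $R$, it is nonpositive at $m=1$ and at $m=k^*$, and hence in between.

If $m=0$, choose $j\notin I$ with $|z_j|=\tau$, and take $\Gamma=I\cup\{j\}$. Since $j\notin I^*$ and $\psi\le1$, we have $\Delta_j=-\tau^2\le-R\omega\tau^2$. Therefore
$$\sum_{i\in\Gamma}\Delta_i\le\omega\tau^2\big[k^*c^2-R(k-k^*+1)\big]\le0.$$
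In both cases $x-x^*$ is supported in $\Gamma$, and the lemma follows. ∎

**Proof of Theorem 3.** (i) Apply Lemma 6 to $z^{(t+1)}$. The set $\Gamma\cup\operatorname{supp}x^{(t)}$ has at most $2k+k^*$ elements and contains the support of $e^{(t)}$. By (4.1),
$$\delta^*\|e^{(t+1)}\|_2\le\|(z^{(t+1)}-x^*)_\Gamma\|_2\le\delta_{2k+k^*}\|e^{(t)}\|_2.$$

(ii) Let $\omega=\delta^2/(1-\delta^2)$. Since $\delta>\delta^*$, we have $R\omega>\psi(\delta)$. Choose $m\in\{1,k^*\}$ with $R=(m+(k^*-m)c^2)/(k-k^*+m)$. By continuity, there are $u_1,u_2>1$ such that $b=u_1-f_1(u_1)$ is as close to $c$ as we wish and
$$\omega\big(m+(k^*-m)b^2\big)>(k-k^*+m)\big(u_2^2-\delta^2f_1(u_2)^2\big).\tag{4.7}$$
Take disjoint sets $S_1,S_2,J$ of sizes $m$, $k^*-m$ and $k-k^*+m$. Put
$$p_1=\mathbf 1_{S_1}+b\mathbf 1_{S_2},\qquad p_2=\mathbf 1_J,\qquad z=\mathbf 1_{S_1}+u_1\mathbf 1_{S_2}+u_2\mathbf 1_J,$$
$$x^*=\mathbf 1_{S_1}+u_1\mathbf 1_{S_2}+\omega p_1.$$
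Thresholding $z$ keeps $S_2\cup J$, with threshold $1$ and $|z|_{[k]}>1$. Call the result $x$. Then
$$w:=z-x^*=-\omega p_1+u_2p_2,\qquad e:=x-x^*=-(1+\omega)p_1+f_1(u_2)p_2.$$
Since $\delta^2(1+\omega)^2-\omega^2=\omega$, inequality (4.7) says that $\gamma:=\|w\|_2/\|e\|_2<\delta$.

Let $\Pi$ be the plane spanned by $p_1$ and $p_2$. On $\Pi$, let $B$ be $\gamma$ times the reflection taking $e/\|e\|_2$ to $w/\|w\|_2$. On $\Pi^\perp$, let $B=0$. Then $G=\mathrm{Id}-B$ is positive definite and $\|G-\mathrm{Id}\|_2<\delta$. Because $Be=w$, equation (4.1) shows that $x\ne x^*$ is a fixed point. Lemma 5 and (4.4) now give both examples.

It remains to obtain a unit diagonal. Under the additional assumptions, we can arrange that $\|p_1\|_2^2\ge2$ and $\|p_2\|_2^2\ge2$. The squared components of $\hat p_l=p_l/\|p_l\|_2$ then sum to one and are at most $1/2$. They are thus the side lengths of a closed, possibly degenerate, planar polygon. That is, there are unit vectors $n_i\in\mathbf R^2$ with $\sum_i\hat p_{l,i}^2n_i=0$.

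The matrix $F_l=(\hat p_{l,i}\hat p_{l,j}\langle n_i,n_j\rangle)_{i,j}$ is positive semidefinite and vanishes on $\Pi$. Its diagonal is $(\hat p_{l,i}^2)_i$, so its trace is one and $\|F_l\|_2\le1$. Replace $B$ by
$$B-\sum_{l=1}^2(\hat p_l^TB\hat p_l)F_l.$$
This matrix agrees with $B$ on $\Pi$. It has zero diagonal, because $p_1$ and $p_2$ have disjoint supports. Its three terms have mutually orthogonal ranges, so its norm is still $\gamma$. ∎

### 4.4. The Corollaries and Table 1

**Proof of Corollary 1.** We have
$$k^*(u+\tau)+kf_\tau(u)=k^*\big(u+\tau+f_\tau(u)\big)+(k-k^*)f_\tau(u).$$
Hence $K\le k+(1+d)k^*$, with equality when $k=k^*$. By (3.2), this proves sufficiency.

Now let $0<\gamma<2+d$. If $d>0$, then for large $k^*$,
$$L(k^*-1,k^*-1)\ge(2+d)(k^*-1)-1>\max\{2(k^*-1),\ \gamma k^*\}.$$
Theorem 2(ii) gives a failure with $\mu<1/(\gamma k^*)$. If $d=0$, the simplex of Remark 1 gives such a failure for large $k^*$. ∎

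**Proof of Corollary 2.** If $k\ge2k^*-1$, then $R\le1$. By (3.7) and $\psi(\delta)\ge1-\delta^2$, we get $\delta^*\ge1-(\delta^*)^2$. Hence $\delta^*\ge(\sqrt5-1)/2$. For soft thresholding, substitute $\psi=1$ and $R=k^*/(k-k^*+1)$ in (3.7). ∎

**Verification of Table 1 and (3.6).** In Examples 1, 3, 4 and 5, $f_1$ is piecewise affine. On each piece, $(f_1(u)+1-u)/u$ is monotone, and $u^2-\delta^2f_1(u)^2$ is a product of two positive affine functions. So $c$, $d$ and $\psi$ are found by evaluating at the endpoints of the pieces.

For (3.6), write $\theta=\tau/u$ and $g=f_\tau(u)/u$. The inequalities $\theta+g\le1+d$, $g\le1$ and $k\ge k^*$ imply that, for every $\lambda>0$,
$$\frac{k^*(1+\theta)}{\lambda+1}+\frac{kg}\lambda\le\frac{k^*(1+d)}{\lambda+1}+\frac k\lambda.$$
In these four examples $(\theta,g)$ can approach $(d,1)$, which proves (3.6).

In Example 2, the difference $u-v$ decreases from $c$. Thus $r=(u-v)/v\le q/(2-2q)$. By (2.3),
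$$\frac{du}{dv}=1-(1-q)r\ge\frac1{1+c},\qquad u\frac{du}{dv}=v\big(1+qr-(1-q)r^2\big)\ge v.$$
The first bound gives $f_1'\le1+c\le2-c$. Hence $f_1(u)+1\le(2-c)u$, with equality at $u=1$, and so $d=1-c$. The second bound shows that $u^2-\delta^2v^2$ is increasing, so $\psi(\delta)=1-(1-c)^2\delta^2$. ∎

## 5. Related Work

**(i) On related work of AIT algorithms.** Maleki [11] treated $k=k^*$, with the conditions $\mu<1/(3.1k^*)$ for hard and $\mu<1/(4.1k^*)$ for soft thresholding. The class of defining functions, and the question of robustness to $k$, come from Zeng, Lin and Xu [12].

The closest result to Theorem 1 is that of Wang et al. [13, Theorem 3]. If $f_\tau(u)\le u-c_2\tau$ for $u\ge\tau$, and $k=k^*$, they prove contraction in the $l_1$ norm when $\mu<1/((3-c_2)k^*)$. They also allow noise and step sizes near one. Lemma 2 is a weighted refinement of this contraction argument. Since $d\le1-c_2$, our condition is never stricter, and it covers all $k\ge k^*$. Table 2 compares the coefficients.

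**Table 2.** The coefficient $\gamma$ in the condition $\mu<1/(\gamma k^*)$, for $k=k^*$.

| | hard | half | $2/3$ | soft | SCAD, MCP |
|---|---|---|---|---|---|
| Zeng, Lin and Xu [12] | $3$ | $10/3$ | $7/2$ | $4$ | $4$ |
| Wang et al. [13] | $3$ | $3$ | $3$ | $2$ | $3$ |
| Corollary 1 (optimal) | $3$ | $8/3$ | $5/2$ | $2$ | $2+1/a$ |

The tables and discussion in [13] quote the denominator $(3-c_2)k^*-1$; we have compared with the theorem as stated there. For hard thresholding, (3.6) gives $L>3k^*-1$. By Theorem 2, the quoted value therefore cannot hold for arbitrary starting points.

For general defining functions, [13] requires $\delta_{3k^*+1}<(4+2c^2k^*)^{-1/2}$, and $\delta_{3k^*+1}<(2+2k^*)^{-1/2}$ in the soft case. At $k=k^*$, (3.8) gives the larger bound $(3+(k^*-1)c^2)^{-1/2}$, at order $3k^*$. Yuan, Jiang and Wilford [15] allow $k>k^*$ for soft thresholding, under conditions that also restrict $\|A\|_2$.

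For hard thresholding, the constant in Lemma 6 is that of Shen and Li [16]. At $k=k^*$, Theorem 3(i) then reduces to the known bound $(\sqrt5-1)/2$ of [13] and of Zhao and Luo [17]. We claim no novelty for this special case.

Liu and Barber [18] characterize a different property, restricted optimality for general objectives, through the relative concavity of the thresholding operator. They obtain dimension-free guarantees for $l_q$ and related operators, and a large-$k^*$ form of $R$ appears in their formulas. They also prove necessity by turning an extremal input of the operator into a stationary point, as we do in Theorem 3(ii). Their criterion fails for every continuous operator. Theorem 3 concerns recovery and covers soft, SCAD and MCP thresholding as well.

**(ii) On comparison with other algorithms.** BP and OMP succeed when $\mu<1/(2k^*-1)$ [19], [3]. By Corollary 1, an AIT algorithm with $k=k^*$ reaches asymptotically the fraction $2/(2+d)$ of this sparsity range, and no more. For SCAD with $a=3.7$ the fraction is about $0.88$, compared with $1/2$ from [12] and $2/3$ from [13].

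Cai and Zhang [20] proved that BP succeeds when $\delta_{tk^*}<\sqrt{1-1/t}$ with $t\ge4/3$. The soft threshold in Corollary 2 has the same form with $t=(k+1)/k^*$. It is imposed at the higher order $2k+k^*$, so it is more demanding. In return, an AIT step needs only two matrix-vector products and one thresholding.

## 6. Conclusion

We have shown that an AIT algorithm converges globally and linearly when $\mu<1/L$. For fixed $L\mu$, it finds the support in a number of steps logarithmic in the dynamic range. The threshold is exact for every defining function when $k>k^*$, and for $k=k^*$ whenever $L>2k^*$. We have also found the exact restricted isometry threshold of the usual algorithms, and it stays bounded away from zero when $k$ exceeds $k^*$ by a fixed factor.

Two bounded gaps in $1/\mu$ remain open. One has length at most $1$ and concerns functions close to soft thresholding at $k=k^*$. The other, of length at most $4$, concerns the particular start $x^{(0)}=0$.
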